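\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Chat}{\widehat{\mathcal{C}}}
\newcommand{\Ehat}{\widehat{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FD}{FD}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Pa}{Pa}

\title{False Positive Error Control for a Single CPDAG\\ without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal graph can be wrong in its adjacencies and in its orientations. Jahn, Chandrasekaran, Eberhardt and Schulman recently bounded a false discovery rate that counts both kinds of error by $(\Delta+1)\alpha+p$, where $\Delta$ is the maximum degree and $p$ is the failure probability of a preliminary step. Their bound assumes a linear Gaussian model and a weak form of faithfulness, and it concerns the best DAG in a set whose computation can take exponential time. We give an algorithm that returns a single CPDAG with false discovery rate at most $\alpha$, assuming only the Markov property, a degree bound and valid $p$-values. For fixed $\Delta$ it runs in polynomial time. It recovers a Gaussian model on $n$ variables exactly from $O(\log n)$ samples if the dependencies along short walks are bounded away from zero. On a Markov chain, the earlier algorithm needs exponentially many samples to do so. The main tool is an approximate local criterion for inclusion between DAG models. We also determine the worst-case factor for the earlier algorithm itself: $\Delta+1$ can be replaced by $1+\min\{\Delta,\Delta^3/n\}$, which is optimal up to an absolute constant.
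\end{abstract}

\section{Introduction}

An estimated causal graph is a collection of claims, and a user who acts on it needs to know what fraction of them may be false. Such a guarantee is most useful if it holds at every sample size and does not depend on the strength of the unknown effects.

Most work on this question controls the false discovery rate of the adjacencies~\citep{LW09,SSV19}. Bortolato and Roma~\citep{BR26} do so under the Markov property alone, by testing all conditioning sets of bounded size. Taeb, B\"uhlmann and Chandrasekaran~\citep{TBC24} defined a false discovery rate that also charges for orientations, using the inclusion order on Markov equivalence classes. The closest work to ours is that of Jahn et al.~\citep{JCES26}, whose $m$-conservative PC algorithm outputs an e-pattern $\Ehat$ with
\begin{equation}\label{eq:old}
\E\big[\FDR(\Ehat,[G^*])\big]\le(\Delta+1)\alpha+p .
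\end{equation}
They assume a linear Gaussian model whose DAG $G^*$ has degree at most $\Delta$, a condition called $m$-connected-collider faithfulness, an undirected graph learner that fails with probability at most $p$, and valid $p$-values (see Appendix~\ref{apx:background}).

One can lower the right-hand side of~\eqref{eq:old} by rescaling $\alpha$, and Jahn et al.\ note that faithfulness can be dropped by testing all conditioning sets. Three difficulties survive these changes. First, an e-pattern may represent many equivalence classes, and~\eqref{eq:old} only concerns the best of them, which the user cannot identify. Second, the orientation step takes time exponential in the number of ambiguous triples. Third, the algorithm commits to an equivalence class only after rejecting every tested independence that the class contradicts, even along a very long path. We show that this costs exponentially many samples already for a Markov chain. The third difficulty has a structural source: inclusion between DAG models has no local characterization~\citep{KBS01}. Our main observation is that \emph{approximate} inclusion can be checked locally, and that this is enough for the false discovery rate.

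\paragraph{Contributions.}
Let $P^*$ be the distribution of $(X_1,\dots,X_n)$, let $1\le\Delta<n$ and let $0<\alpha<1$. We introduce the \emph{short-range PC algorithm}, which takes $\Delta$ and $\alpha$ as inputs. Its error guarantee uses two assumptions:
\begin{enumerate}[label=(\arabic*)]
\item\label{a:markov} $P^*$ is Markov with respect to a DAG $G^*$ of maximum degree at most $\Delta$;
\item\label{a:p} valid $p$-values, with arbitrary joint dependence, are available for conditional independence given at most $\Delta$ variables.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:markov} and~\ref{a:p} hold.
\begin{enumerate}[label=(\alph*)]
\item Given the $p$-values, the short-range PC algorithm runs in time $n^{\Delta+O(1)}$ and returns a CPDAG $\Chat$ with
\[\E\big[\FDR(\Chat,[G^*])\big]\le\alpha .\]
\item Let $r=3\Delta\lceil2\Delta^2/\alpha\rceil+2$. Suppose also that $P^*$ is Gaussian and $(r,\lambda)$-faithful (Definition~\ref{def:faithful}), and that the $p$-values come from exact partial correlation tests on
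\[N\ge C\lambda^{-2}\big(\Delta\log n+\log(1/\alpha)\big)\]
independent samples, where $C$ is an absolute constant. Then $\Pr(\Chat=[G^*])\ge1-\alpha$.
\end{enumerate}
\end{theorem}

The condition in (b) only involves d-connections of length at most $r$, and $r$ does not depend on $n$. On a Gaussian Markov chain, $2^{O(1/\alpha)}\log n$ samples suffice. The $m$-conservative PC algorithm needs $2^{\Omega(n)}$ samples there, and no method with guarantee (a) avoids the exponential dependence on $1/\alpha$ (Section~\ref{sec:lower}).

Our second result improves~\eqref{eq:old} without changing its algorithm or its assumptions. Throughout, let
\[\gamma=1+\min\{\Delta,\ \Delta^3/n\}.\]

\begin{theorem}\label{thm:sharp}
Under the assumptions of~\eqref{eq:old}, the $m$-conservative PC algorithm satisfies
\[\E\big[\FDR(\Ehat,[G^*])\big]\le\gamma\alpha+p .\]
Conversely, there is an absolute constant $c>0$ such that for all $m\ge1$, $1\le\Delta<n$ and $\alpha\le1/(n\Delta)$, some model and some $p$-values satisfy these assumptions with $p=0$ and give $\E[\FDR(\Ehat,[G^*])]\ge c\gamma\alpha$.
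\end{theorem}

A factor of order $\Delta$ is therefore necessary for $n=O(\Delta^2)$, and the factor tends to one when $n/\Delta^3\to\infty$.

\section{Background}

\subsection{Statements and connecting walks}

All graphs have vertex set $[n]=\{1,\dots,n\}$. We write $M=\binom n2$ and $H_M=\sum_{k\le M}1/k$, and Gaussian distributions are centered and nonsingular. A \emph{statement} is a pair $s=(\{i,j\},Z)$ with $i\ne j$ and $Z\subseteq[n]\setminus\{i,j\}$. It stands for the hypothesis $X_i\perp X_j\mid X_Z$. Its $p$-value $p_s$ is \emph{valid} if $\Pr(p_s\le x)\le x$ for all $x\ge0$ whenever the hypothesis is true. A DAG \emph{entails} $s$ if $Z$ d-separates $i$ and $j$ in it.

A \emph{walk} may repeat vertices and may traverse edges in either direction. An interior position of a walk is a \emph{collider} if both neighboring edges point into it, and a \emph{non-collider} otherwise.

\begin{defn}
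A walk between $i$ and $j$ is \emph{connecting} for $s=(\{i,j\},Z)$ if all its colliders lie in $Z$ and all its non-colliders lie outside $Z$. We write $\ell_G(s)$ for the least length of such a walk in the DAG $G$, and $\ell_G(s)=\infty$ if there is none.
\end{defn}

It is standard that $G$ entails $s$ exactly when $\ell_G(s)=\infty$~\citep{Sha98}. Deleting edges cannot decrease $\ell_G(s)$.

\subsection{Graphical models and false positive error}

Let $[G]$ be the CPDAG of $G$, which represents its Markov equivalence class, and let $\Ad(G)$ be its number of edges. We write $[G]\preceq[G']$ if $G$ entails every statement that $G'$ entails.

\begin{defn}[false positive error~\citep{TBC24}]
For DAGs $G$ and $G^*$, set
\[
\FD([G],[G^*])=\Ad(G)-\max_{[D]\preceq[G],\ [D]\preceq[G^*]}\Ad(D),\qquad
\FDR([G],[G^*])=\frac{\FD([G],[G^*])}{\max\{\Ad(G),1\}} .
\]
\end{defn}

For an e-pattern, Jahn et al.\ minimize both quantities over the DAGs it represents. A CPDAG is an e-pattern without ambiguous triples, and all its DAGs have the same error. If deleting $b$ edges from $G$ gives a DAG $D$ with $[D]\preceq[G^*]$, then $\FD([G],[G^*])\le b$. All our upper bounds are obtained in this way.

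In the analysis we number the vertices in a topological order of $G^*$ and write $\Pa^*(j)$ for the parents of $j$ in $G^*$. As in~\citep{JCES26}, the \emph{parent statements} are
\[\cP=\big\{(\{i,j\},\Pa^*(j)) : i<j,\ i\notin\Pa^*(j)\big\}.\]
They are entailed by $G^*$ and hence true under $P^*$.

\begin{lemma}[\citep{KBS01}, in the form used in \citep{JCES26}]\label{lem:kbs}
A DAG $G$ satisfies $[G]\preceq[G^*]$ if and only if it entails all of $\cP$.
\end{lemma}

\section{Short-range d-connection}\label{sec:short}

We localize Lemma~\ref{lem:kbs} in two steps, first in the pairs of vertices and then in the walks between them. All proofs are in Appendix~\ref{apx:proofs}. Let $\cP_2\subseteq\cP$ consist of the parent statements whose two vertices have a common neighbor in $G^*$. Since $|\cP_2|\le\min\{M,n\binom\Delta2\}$, we have
\begin{equation}\label{eq:count}
|\cP|+\Delta|\cP_2|\le\gamma M .
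\end{equation}

\begin{lemma}\label{lem:two}
Let $G$ be a DAG all of whose adjacencies are adjacencies of $G^*$. Then $\min_{s\in\cP}\ell_G(s)=\min_{s\in\cP_2}\ell_G(s)$. In particular, $[G]\preceq[G^*]$ if and only if $G$ entails all of $\cP_2$.
\end{lemma}

A statement in $\cP_2$ may still be violated by a long walk only, as in the example of Section~\ref{sec:lower}. The next result is the core of the paper. It says that all such violations together can be repaired by deleting a small fraction of the edges.

\begin{prop}\label{prop:repair}
Let $G^*$ have maximum degree at most $\Delta$, let $G$ be as in Lemma~\ref{lem:two}, and let $R$ be a positive integer. Suppose that $\ell_G(s)>3\Delta R+2$ for all $s\in\cP_2$. Then one can delete at most $\Delta^2\Ad(G)/R$ edges from $G$ to obtain a DAG $D$ with $[D]\preceq[G^*]$.
\end{prop}

The proof eliminates the vertices in reverse causal order and follows the connected pieces formed by eliminated vertices. While a piece is small, short walks reach its whole boundary. The boundary must then lie in a true parent set, so the piece can be cut off with $\Delta^2$ deletions. We do this as soon as it has more than $R$ vertices.

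Proposition~\ref{prop:repair} lets us ignore long walks when controlling errors. For power, we then need a signal only along short ones. Write $\cL_\Delta$ for the set of statements with $|Z|\le\Delta$, and $\rho_s$ for the partial correlation belonging to $s$.

\begin{defn}\label{def:faithful}
A Gaussian distribution that is Markov with respect to $G^*$ is \emph{$(r,\lambda)$-faithful}, where $0<\lambda\le1$, if $|\rho_s|\ge\lambda$ for every $s\in\cL_\Delta$ with $\ell_{G^*}(s)\le r$.
\end{defn}

Strong faithfulness~\citep{KB07,URBY13} asks for such a bound whenever $\ell_{G^*}(s)<\infty$. On a Markov chain with a fixed correlation between neighbors, this forces $\lambda$ to be exponentially small in $n$. Our condition can be met on every bounded-degree graph with a constant margin.

\begin{prop}\label{prop:exists}
For all $\Delta$ and $r$ there is $\lambda>0$ such that every DAG of maximum degree at most $\Delta$, on any number of vertices, is the DAG of an $(r,\lambda)$-faithful linear Gaussian model.
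\end{prop}

Short paths are also central to the reduced PC algorithm of Sondhi and Shojaie~\citep{SS19}, who assume that long paths carry little correlation in order to use smaller conditioning sets. Proposition~\ref{prop:repair} is purely graphical and assumes no such decay.

\section{The short-range PC algorithm}

\subsection{Selecting conditional independence tests}

By default we test the list $\cL=\cL_\Delta$. Our analysis allows any list, possibly data-dependent, for which there is an event $\Omega$ such that
\begin{equation}\label{eq:list}
\Pr(\Omega)\ge1-p,\qquad \cP\subseteq\cL\text{ on }\Omega,\qquad \Pr(\Omega\cap\{p_s\le x\})\le x\quad\text{for all }s\in\cP,\ x\ge0 .
\end{equation}
Under Assumptions~\ref{a:markov} and~\ref{a:p}, the default list satisfies~\eqref{eq:list} with $p=0$. Under the assumptions of~\eqref{eq:old}, the list of the $m$-conservative PC algorithm also satisfies~\eqref{eq:list} (Appendix~\ref{apx:background}), so it can be used instead.

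\subsection{Multiple-hypothesis testing}

For a step size $\tau>0$, we count the false rejections at threshold $k\tau$, with extra weight on $\cP_2$:
\[\Phi_\tau(k)=\sum_{s\in\cP}\one\{p_s\le k\tau\}+\Delta\sum_{s\in\cP_2}\one\{p_s\le k\tau\}.\]
The following bound is the argument of Benjamini and Yekutieli~\citep{BY01}, in the threshold-uniform form of Blanchard and Roquain~\citep{BR08}.

\begin{lemma}\label{lem:by}
If $G^*$ has maximum degree at most $\Delta$ and~\eqref{eq:list} holds, then
\[\E\Big[\one_\Omega\max_{1\le k\le M}\Phi_\tau(k)/k\Big]\le\gamma MH_M\tau.\]
\end{lemma}

We spend half of the level $\alpha$ on false rejections and half on long walks, by setting
\begin{equation}\label{eq:param}
\tau=\frac{\alpha}{2\gamma MH_M},\qquad R=\Big\lceil\frac{2\Delta^2}{\alpha}\Big\rceil,\qquad r=3\Delta R+2 .
\end{equation}

\begin{defn}
A DAG $G$ is \emph{certified} if $p_s\le\Ad(G)\,\tau$ for every $s\in\cL$ with $\ell_G(s)\le r$.
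\end{defn}

\begin{prop}\label{prop:cert}
Under Assumption~\ref{a:markov} and~\eqref{eq:list},
\[\E\Big[\max_{G\text{ certified}}\FDR([G],[G^*])\Big]\le\alpha+p .\]
\end{prop}

The empty graph is always certified. Since the maximum is inside the expectation, one may choose among the certified graphs in any way, using the same data.

\subsection{The pruning step}

The algorithm builds a candidate by the rules of the PC algorithm~\citep{SGS00} and deletes edges until it is certified.

\medskip
\noindent\textbf{Algorithm 1} (\textsc{Short-Range PC}). \emph{Input:} $\Delta$, $\alpha$ and $(p_s)_{s\in\cL}$. Define $\tau$ and $r$ by~\eqref{eq:param}.
\begin{enumerate}[itemsep=1pt]
\item Let $S$ be the undirected graph of all pairs whose statements in $\cL$ all have $p_s\le\tau$. For every other pair $\{i,j\}$, fix a set $Z_{ij}$ whose $p$-value exceeds $\tau$.
\item Let $G$ be a DAG with skeleton $S$ in which an unshielded triple $i-k-j$ is a collider exactly when $k\notin Z_{ij}$. If there is none, let $G$ be any acyclic orientation of $S$.
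\item For $k=\Ad(G),\Ad(G)-1,\dots,1$:
\begin{enumerate}[itemsep=0pt]
\item set $D\leftarrow G$;
\item while some $s\in\cL$ has $p_s>k\tau$ and $\ell_D(s)\le r$, delete from $D$ the edges of a shortest connecting walk for $s$;
\item if $\Ad(D)\ge k$, return $[D]$.
\end{enumerate}
\item Return the empty graph.
\end{enumerate}

The output is certified whatever the candidate is. Steps 1 and 2 may therefore be replaced by any other causal discovery method without affecting the error guarantee.

\paragraph{Complexity analysis.}
Step 2 takes polynomial time by the extension algorithm of Dor and Tarsi~\citep{DT92}. A shortest connecting walk is found by breadth-first search over $2n$ states, each recording a vertex and whether the last edge pointed into it. Step 3 tries at most $M$ values of $k$, with at most $M$ rounds of deletion for each. The total time is $|\cL|\,n^{O(1)}$, with no dependence on $r$ or $\alpha$, and $|\cL_\Delta|\le n^{\Delta+2}$.

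\section{Lower bounds}\label{sec:lower}

Let $n\ge5$, and let $P_n$ be the Gaussian Markov chain $X_1\to\dots\to X_n$ with covariances $2^{-|i-j|}$. A statement $s=(\{i,j\},Z)$ with $i<j$ is d-connected exactly when $Z$ has no element between $i$ and $j$. Let $a<i$ and $b>j$ be the nearest elements of $Z$, or $-\infty$ and $+\infty$ if there are none. Gaussian conditioning gives
\[
\rho_s=2^{-(j-i)}\sqrt{\frac{(1-4^{-(i-a)})(1-4^{-(b-j)})}{(1-4^{-(j-a)})(1-4^{-(b-i)})}}\ \ge\ \tfrac34\,2^{-(j-i)} .
\]
So $P_n$ is $(r,\frac34 2^{-r})$-faithful for every $r$. By Theorem~\ref{thm:main} with $\Delta=4$, Algorithm~1 returns the CPDAG of the chain with probability at least $1-\alpha$ from $2^{O(1/\alpha)}\log n$ samples.

\begin{prop}\label{prop:chain}
Suppose that a procedure, given $N$ independent samples from $P_n$, returns the CPDAG of the chain with probability at least $3/4$. Then $N\ge4^{n-1}/2$ in each of the following cases:
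\begin{enumerate}[label=(\alph*)]
\item the procedure is the $m$-conservative PC algorithm, for any $m$ and $\alpha\le1/4$, with $p$-values that are valid for all Gaussian distributions;
\item it has $\Pr(\FD>0)\le1/4$ in every linear Gaussian model of degree at most $4$;
\item it has $\E[\FDR]\le\alpha$ in every such model, and $n-1\le1/(4\alpha)$.
\end{enumerate}
\end{prop}

By (a), the gain over the $m$-conservative PC algorithm is from exponential to logarithmic in $n$. By (b), no such gain is possible for family-wise error control. By (c) with $n=1+\lfloor1/(4\alpha)\rfloor$, any sample bound of the form $f(\alpha)\log n$ must have $f(\alpha)=2^{\Omega(1/\alpha)}$.

\section{Discussion}

Faithfulness plays no role in the validity of our procedure. It matters only for power, and there only along walks whose length is independent of the number of variables. Gaussianity is likewise used only for power, although useful valid $p$-values require some distributional assumption of their own.

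The results have limitations. The algorithm needs an upper bound on the degree. The range $r\approx6\Delta^3/\alpha$ is large, so the gain in sample size concerns large graphs, and we report no experiments. The order $1/\alpha$ of the range is forced by Proposition~\ref{prop:chain}, but we do not know its best dependence on $\Delta$. Finally, the lower bound in Theorem~\ref{thm:sharp} uses worst-case valid $p$-values, and the $m$-conservative PC algorithm may do better with a specific test.

\appendix

\section{Additional background}\label{apx:background}

\textbf{Facts about d-separation.}
Every vertex counts as its own ancestor. The \emph{moral graph} of a DAG joins two vertices if they are adjacent or have a common child. We use the following standard facts about a statement $s=(\{i,j\},Z)$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:open} Call a walk between $i$ and $j$ \emph{open} if its non-colliders lie outside $Z$ and its colliders are ancestors of $Z$. The d-connecting paths are the open walks without repeated vertices. A shortest open walk is such a path, because removing the segment between two visits to a vertex leaves an open walk.
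\item\label{f:moral} $G$ entails $s$ if and only if $Z$ separates $i$ from $j$ in the moral graph of the subgraph induced on the ancestors of $\{i,j\}\cup Z$~\citep{LDLL90}. Every connecting walk for $s$ stays within these ancestors.
\item\label{f:equiv} Two DAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders~\citep{VP90}. In that case one is obtained from the other by successive reversals of \emph{covered} edges, that is, edges $x\to y$ with $\Pa(y)=\Pa(x)\cup\{x\}$~\citep{Chi95}.
\end{enumerate}
For a d-connecting path $\pi$, let $W(\pi)$ be the union of $\pi$ and all directed paths from its colliders to $Z$.

\medskip\noindent
\textbf{The $m$-conservative PC algorithm.}
We record what we use from~\citep{JCES26}. Let $H^*$ be the graph of the nonzero off-diagonal entries of the precision matrix. The bound~\eqref{eq:old} is stated for a linear Gaussian model of degree at most $\Delta$ under three further assumptions:
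\begin{itemize}[itemsep=0pt]
\item every subgraph of $G^*$ with a unique root and at least $m$ edges contains an edge of $H^*$ (this is $m$-connected-collider faithfulness, by their Lemma~7);
\item the event $\Omega=\{\widehat H\supseteq H^*\}$ has probability at least $1-p$, where $\widehat H$ is the learned undirected graph;
\item the $p$-values are valid independently of this event.
\end{itemize}
The list $\cL$ contains $(\{i,j\},Z)$ whenever all of $Z$ is within distance $m$ of $i$ in $\widehat H$, or all of $Z$ is within distance $m$ of $j$. By their Proposition~9, $\cP\subseteq\cL$ on $\Omega$, so~\eqref{eq:list} holds.

Let $\tau_0=\alpha/(MH_M)$. The algorithm finds the largest $K\ge0$ such that at least $K$ pairs have all their $p$-values at most $K\tau_0$. There are then exactly $K$ such pairs, and they form the skeleton $S$. The statements in $\cL$ with $p_s>K\tau_0$ are \emph{accepted}. An unshielded triple $i-k-j$ is labeled a collider if $k$ is in no accepted conditioning set for $\{i,j\}$, a non-collider if $k$ is in all of them, and ambiguous otherwise.

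The set $\cA$ of ambiguous triples then grows. The algorithm stops once it has processed every assignment $f$ of collider or non-collider status to the unshielded triples that agrees with the labels outside $\cA$. By their Lemma~23 and the definition of their routine \textsc{OrientEPattern}, processing $f$ has one of two outcomes.
\begin{enumerate}[label=(O\arabic*)]
\item\label{o:conflict} A set of triples is found on which no DAG with skeleton $S$ agrees with $f$. This set is added to $\cA$.
\item\label{o:dag} A DAG $G_f$ with skeleton $S$ that realizes $f$ is found. For every accepted statement and every path $\pi$ that d-connects it in $G_f$, the unshielded triples with both edges in $W(\pi)$ are added to $\cA$.
\end{enumerate}
The output $\Ehat$ represents the DAGs with skeleton $S$ that agree with the labels outside the final set $\cA$.

\section{Proofs}\label{apx:proofs}

We start with the results of Section~\ref{sec:short}. Call a walk in $G$ from $j$ to $i$ \emph{ordered} if $i<j$, all its colliders are vertices smaller than $j$, and all its non-colliders are vertices at least $j$. Call it \emph{offending} if in addition $i\notin\Pa^*(j)$. Ordered walks play the role that fill paths have in vertex elimination on undirected graphs~\citep{RTL76}.

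\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\ell^*$ be the least length of an offending walk, with $\min\emptyset=\infty$. We prove that
\begin{equation}\label{eq:offending}
\min_{s\in\cP}\ell_G(s)=\min_{s\in\cP_2}\ell_G(s)=\ell^* .
\end{equation}
Take a connecting walk for a parent statement $(\{i,j\},\Pa^*(j))$. Start it at $j$ and stop it at its first vertex in $[j-1]\setminus\Pa^*(j)$. The colliders of the stopped walk lie in $\Pa^*(j)$. Its non-colliders lie neither in $\Pa^*(j)$ nor in $[j-1]\setminus\Pa^*(j)$. So it is offending, and $\ell^*\le\min_{\cP}\ell_G\le\min_{\cP_2}\ell_G$.

Conversely, take an offending walk of length $\ell^*<\infty$, from $j$ to $i$. Each of its colliders is the end of a shorter ordered walk from $j$, and so lies in $\Pa^*(j)$. Its non-colliders are at least $j$, and so lie outside $\Pa^*(j)$. Hence the walk is connecting for $(\{i,j\},\Pa^*(j))\in\cP$. It remains to find a common neighbor of $i$ and $j$ in $G^*$.

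We have $\ell^*\ne1$, since $i$ and $j$ are not adjacent in $G^*$. If $\ell^*=2$, the middle vertex is a common neighbor. If $\ell^*\ge3$, the walk has a non-collider, because two consecutive positions cannot both be colliders. Let $k$ be the smallest vertex that occurs as a non-collider, and split the walk at such an occurrence. If $k=j$, the second part is a shorter offending walk, so $k>j$. Both parts, read starting from $k$, are then ordered and shorter than $\ell^*$. Therefore $i,j\in\Pa^*(k)$. This proves~\eqref{eq:offending}, and the last claim of the lemma follows from Lemma~\ref{lem:kbs}.
\end{proof}

The next proof charges the cost of each cut to the piece that is cut off, an accounting familiar from local graph partitioning~\citep{HKNO09}.

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
By~\eqref{eq:offending}, neither $G$ nor any of its subgraphs has an offending walk of length at most $3\Delta R+2$. Start with $D=G$, which has maximum degree at most $\Delta$, and perform steps $j=n,n-1,\dots,1$. At the start of step $j$, let
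\begin{itemize}[itemsep=0pt]
\item $B_j$ be the set of ancestors of $[j]$ in the current graph $D$;
\item $\cM_j$ be the moral graph of $D[B_j]$;
\item $Q_j$ be the component of $j$ in $\cM_j[B_j\setminus[j-1]]$;
\item $\partial Q_j\subseteq[j-1]$ be the set of $\cM_j$-neighbors of $Q_j$ outside $Q_j$.
\end{itemize}
If $|Q_j|>R$, we \emph{cut} $Q_j$, which means that we delete all edges of $D$ between $Q_j$ and $\partial Q_j$. Otherwise we do nothing. Note that $B_{j-1}\subseteq B_j$ and that $\cM_{j-1}$ is a subgraph of $\cM_j$.

\emph{Claim 1: if $Q_j$ is cut, it is disjoint from $B_{j'}$ for all $j'<j$.}
A directed path from $Q_j$ to $[j-1]$ stays in $B_j$, so it leaves $Q_j$ along an edge into $\partial Q_j$. All such edges have been deleted.

\emph{Claim 2: every component of $\cM_j[B_j\setminus[j]]$ has at most $R$ vertices, and $|Q_j|\le\Delta R+1$.}
The first part is vacuous for $j=n$. Suppose it holds for $j$. Each component of $\cM_{j-1}[B_{j-1}\setminus[j-1]]$ lies in a component of $\cM_j[B_j\setminus[j-1]]$. The latter is either a component of $\cM_j[B_j\setminus[j]]$ or $Q_j$. If it is $Q_j$, then $Q_j$ was not cut, by Claim~1. In both cases it has at most $R$ vertices, which completes the induction.

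The neighbors of $j$ in $\cM_j$ are covered by at most $\Delta$ cliques of $\cM_j$: a singleton for each parent of $j$ in $D$, and for each child of $j$ in $B_j$, that child together with its parents. A clique meets at most one component of $\cM_j[B_j\setminus[j]]$. So $Q_j$ consists of $j$ and at most $\Delta$ such components.

\emph{Claim 3: $\partial Q_j\subseteq\Pa^*(j)$.}
Let $i\in\partial Q_j$ and $s=(\{i,j\},[j-1]\setminus\{i\})$. In $\cM_j$ there is a path from $j$ through $Q_j$ to $i$. By~\ref{f:moral}, the graph $D$ at the start of step $j$ does not entail $s$. Take a shortest connecting walk for $s$, from $j$ to $i$. It stays in $B_j$ and has neither $i$ nor $j$ in its interior. Thus its colliders are smaller than $j$ and its non-colliders are larger than $j$, so it is ordered. If we skip the colliders, consecutive vertices of the walk are equal or adjacent in $\cM_j$. Hence all non-colliders lie in $Q_j\setminus\{j\}$.

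The walk enters each position either along the direction of an edge or against it. It does not enter the same vertex twice in the same manner, since the segment between the two visits could be removed. So there are at most $2(|Q_j|-1)$ non-collider positions. Each collider is followed by a step against an edge, into a vertex of $(Q_j\setminus\{j\})\cup\{i\}$. So there are at most $|Q_j|$ collider positions. By Claim~2, the length is at most $3|Q_j|-1\le3\Delta R+2$. The walk is therefore not offending, and $i\in\Pa^*(j)$.

By Claim~3, $\Pa^*(j)$ separates $j$ from $[j-1]\setminus\Pa^*(j)$ in $\cM_j$, and hence in every subgraph of $\cM_j$. By~\ref{f:moral}, $D$ entails all parent statements with larger vertex $j$ at the start of step $j$. Later deletions preserve this. Lemma~\ref{lem:kbs} gives $[D]\preceq[G^*]$ for the final graph.

Each cut deletes at most $\Delta|\partial Q_j|\le\Delta^2$ edges, by Claim~3. The sets that are cut are pairwise disjoint, by Claim~1. Each of them contains at least $R$ vertices of $B_j\setminus[j]$, and every such vertex has an outgoing edge in $G$. So there are at most $\Ad(G)/R$ cuts.
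\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
Color the edges so that distinct edges within distance $r$ of a common vertex get distinct colors. Greedy coloring achieves this with a palette that depends only on $\Delta$ and $r$. Assign to the colors exponents in $[1,1+1/(2r)]$ that are linearly independent over $\mathbb Q$. Let $\delta>0$ be the least gap between two distinct sums of at most $r$ exponents, with repetitions allowed. Consider the model $X=AX+\varepsilon$ with standard Gaussian noise, in which an edge with exponent $w$ has coefficient $\theta^w$, where $0<\theta\le1/(2\Delta)$.

Fix $s=(\{i,j\},Z)$, and put $U=[n]\setminus Z$ and $T=(I-A_{UU})^{-1}(I-A_{UU})^{-\top}$. The covariance matrix of $X_U$ given $X_Z$ is
\[\big(T^{-1}+A_{ZU}^\top A_{ZU}\big)^{-1}=\sum_{k\ge0}(-1)^k\,T\big(A_{ZU}^\top A_{ZU}T\big)^k .\]
The entries of $T$ sum the products of coefficients over the collider-free walks in $U$. So the $(i,j)$ entry above sums these products over all connecting walks for $s$, with sign $(-1)^k$ for a walk with $k$ colliders. Walks of length $t$ contribute at most $(\Delta\theta)^t$ in absolute value. Thus the series converges absolutely, and all conditional variances are at most $2$.

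Suppose the shortest connecting walks have length $\ell\le r$, and let $e\le\ell+\frac12$ be their least total exponent. Those with total exponent $e$ use the same multiset of edges. They have the same sign, because the number of colliders is half the number of traversals of edges that meet $Z$. The conditional covariance therefore has absolute value at least
\[\theta^e\big(1-\Delta^r\theta^\delta-2\Delta^{r+1}\theta^{1/2}\big).\]
For small enough $\theta=\theta(\Delta,r)$ this is at least $\theta^{r+1}/2$, and we may take $\lambda=\theta^{r+1}/4$.
\end{proof}

We turn to error control.

\begin{proof}[Proof of Lemma~\ref{lem:by}]
Let $g(x)=\max_{1\le k\le M}\one\{x\le k\tau\}/k$. This is a nonnegative linear combination of the functions $\one\{x\le k\tau\}$. By~\eqref{eq:list}, $\E[\one_\Omega\,g(p_s)]\le\int_0^\infty g(x)\,dx=H_M\tau$ for each $s\in\cP$. For every $k$ we have $\Phi_\tau(k)/k\le\sum_{s\in\cP}g(p_s)+\Delta\sum_{s\in\cP_2}g(p_s)$. Now apply~\eqref{eq:count}.
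\end{proof}

The following operation is used for both theorems. Fix a step size $\tau$, and let $G$ be a DAG with $K\ge1$ edges. Call an edge of $G$ \emph{false} if its ends are not adjacent in $G^*$, and suppose that the parent statement of every false edge has $p$-value at most $K\tau$. First delete all false edges. Then, for each $s\in\cP_2$ with $p_s\le K\tau$, delete the at most $\Delta$ remaining edges at the larger vertex of $s$. We call the result the \emph{cleaned graph} $G^\circ$. Its adjacencies are adjacencies of $G^*$, and
\begin{equation}\label{eq:clean}
\Ad(G)-\Ad(G^\circ)\le\Phi_\tau(K),\qquad \ell_{G^\circ}(s)=\infty\ \text{ for all }s\in\cP_2\text{ with }p_s\le K\tau .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Work on $\Omega$, and let $G$ be certified with $K\ge1$ edges. The parent statement $s$ of a false edge has $\ell_G(s)=1$, so $p_s\le K\tau$, and $G^\circ$ is defined. If $s\in\cP_2$ has $p_s>K\tau$, then $\ell_{G^\circ}(s)\ge\ell_G(s)>r$, since $G$ is certified. Together with~\eqref{eq:clean}, this shows that Proposition~\ref{prop:repair} applies to $G^\circ$. Hence
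\[\FDR([G],[G^*])\le\frac{\Phi_\tau(K)}{K}+\frac{\Delta^2}{R}\le\max_{1\le k\le M}\frac{\Phi_\tau(k)}k+\frac\alpha2 .\]
The right-hand side does not depend on $G$, and the empty graph has no error. By Lemma~\ref{lem:by} and~\eqref{eq:param}, the event $\Omega$ contributes at most $\alpha$ to the expectation. Its complement contributes at most $p$.
\end{proof}

The candidate of Algorithm~1 can at best be expected to be Markov equivalent to $G^*$, so exact recovery needs one more lemma.

\begin{lemma}\label{lem:invariant}
If $G$ and $G'$ are Markov equivalent, then $\ell_G(s)=\ell_{G'}(s)$ for all $s$.
\end{lemma}

\begin{proof}
By~\ref{f:equiv} and symmetry, it suffices to show that a shortest connecting walk in $G$ remains connecting when a covered edge $x\to y$ is reversed. Consider a traversal of this edge. Reading the walk in the suitable direction, write it as $u,x,y,w$, where $u$ or $w$ is absent at an end of the walk.

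If $u\to x$, we could replace $u\to x\to y$ by $u\to y$. If $u=y$, we could replace $y\leftarrow x\to y$ by $y$. Both replacements give shorter connecting walks. So $u$ is absent or is a child of $x$ other than $y$. Given this, if $w=x$ we could replace $x\to y\leftarrow x$ by $x$, and if $w\ne x$ is a parent of $y$ we could replace $x\to y\leftarrow w$ by $x\leftarrow w$. So $w$ is absent or is a child of $y$. Neither position of the traversal is therefore a collider, before or after the reversal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) A graph $D$ returned in step 3 has $p_s\le k\tau\le\Ad(D)\tau$ whenever $\ell_D(s)\le r$. So the output is always certified, and Proposition~\ref{prop:cert} applies with $p=0$. The running time was bounded in the complexity analysis.

(b) The sample partial correlation $\hat\rho_s$ is distributed as the uncentered sample correlation of $N-|Z|$ independent Gaussian pairs with correlation $\rho_s$~\citep[Section 4.3]{And03}. The exact $p$-value is the two-sided tail probability of this law for $\rho_s=0$. Bernstein's inequality for the three sample second moments gives
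\[\Pr\big(|\hat\rho_s-\rho_s|\ge\lambda/2\big)\le\eta:=6\exp\big(-c_0(N-\Delta)\lambda^2\big)\]
with an absolute constant $c_0>0$, for every value of $\rho_s$. The case $\rho_s=0$ shows that $|\hat\rho_s|\ge\lambda/2$ implies $p_s\le\eta$. Hence $\Pr(p_s>\eta)\le\eta$ whenever $|\rho_s|\ge\lambda$. Since $\tau\ge\alpha/n^5$, a large enough $C$ ensures $\eta\le\min\{\tau,\alpha/(2n^{\Delta+2})\}$. Also $M\tau\le\alpha/2$. By a union bound, with probability at least $1-\alpha$,
\[p_s>\tau\ \text{ for all }s\in\cP,\qquad p_s\le\tau\ \text{ for all }s\in\cL_\Delta\text{ with }\ell_{G^*}(s)\le r .\]
On this event $S$ is the skeleton of $G^*$. An unshielded triple $i-k-j$ of $G^*$ is not a connecting walk given $Z_{ij}$, since $r\ge2$. So it is a collider exactly when $k\notin Z_{ij}$. By~\ref{f:equiv}, step 2 finds a DAG that is Markov equivalent to $G^*$. By Lemma~\ref{lem:invariant}, step 3 deletes nothing, and the output is $[G^*]$.
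\end{proof}

For Theorem~\ref{thm:sharp} we need a version of Lemma~21 of~\citep{JCES26}. Its proof is the classical argument for the characterization of Markov equivalence~\citep{VP90}, and we include it for completeness.

\begin{lemma}\label{lem:transfer}
Let $G$ and $G'$ be DAGs with the same skeleton, and let $s=(\{i,j\},Z)$ not be entailed by $G$. Suppose that for every path $\pi$ that d-connects $s$ in $G$, each unshielded triple with both edges in $W(\pi)$ has the same collider status in $G$ and $G'$. Then $G'$ does not entail $s$.
\end{lemma}

\begin{proof}
Among the shortest open walks in $G$, choose $\pi$ to minimize the sum of the directed distances from its colliders to $Z$. It is a path by~\ref{f:open}.

Let $u,v,w$ be consecutive on $\pi$ with $u$ and $w$ adjacent, say $u\to w$. Acyclicity excludes $u\leftarrow v\leftarrow w$. If $u\to v\to w$, skipping $v$ leaves an open walk. The same holds if $u\to v\leftarrow w$, since then $w\notin Z$ and $w$ is an ancestor of $Z$. So $u\leftarrow v\to w$. Skipping $v$ again leaves an open walk unless $u\in Z$, so $u$ is a collider on $\pi$.

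It follows that all colliders of $\pi$ are unshielded, and they remain colliders in $G'$. Unshielded non-colliders remain non-colliders. A shielded non-collider has an edge of $\pi$ pointing into a collider, so it also remains a non-collider.

Now let $u\to v\leftarrow w$ be a collider of $\pi$ with $v\notin Z$, and let $v=x_0\to x_1\to\dots\to x_t$ be a shortest directed path to $Z$. If $x_1$ were adjacent to both $u$ and $w$, then $u\to x_1\leftarrow w$ by acyclicity, and replacing $v$ by $x_1$ would contradict the choice of $\pi$. So we may assume that $u,v,x_1$ is unshielded. The triples $x_{k-1},x_k,x_{k+1}$ are unshielded by minimality of $t$. All these triples are non-colliders in $G'$, and $u\to v$ in $G'$. Hence $x_0\to\dots\to x_t$ in $G'$, and $\pi$ is open in $G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, upper bound]
We use the notation of Appendix~\ref{apx:background}, work on $\Omega$, and assume $K\ge1$. We choose the same represented DAG as Jahn et al.\ do in their Proposition~11. Let $S^<$ be the orientation of $S$ from smaller to larger vertices. Let $f$ agree with $S^<$ on the final set $\cA$, and with the labels outside $\cA$. Outcome~\ref{o:conflict} is impossible for $f$, since $S^<$ is a DAG. So~\ref{o:dag} yields a DAG $G=G_f$, which is represented by $\Ehat$. The parent statement of every false edge of $G$ has $p$-value at most $K\tau_0$. Let $G^\circ$ be the cleaned graph for step size $\tau_0$.

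Every unshielded triple $u-v-w$ of $G^\circ$ is unshielded in $G$. Otherwise the edge between $u$ and $w$ was deleted. Since neither $u$ nor $w$ is isolated in $G^\circ$, it was a false edge. Its ends have the common neighbor $v$ in $G^*$, so its parent statement is in $\cP_2$ and has $p$-value at most $K\tau_0$. Then $u$ or $w$ is isolated in $G^\circ$, a contradiction.

We claim that $G^\circ$ entails every $s\in\cP_2$. By~\eqref{eq:clean} we may assume that $s$ is accepted. A path $\pi$ that d-connects $s$ in $G^\circ$ also does so in $G$, and its graph $W(\pi)$ can only be larger there. By~\ref{o:dag} and the previous paragraph, every unshielded triple of $G^\circ$ with both edges in $W(\pi)$ belongs to $\cA$. It thus has the same status as in $S^<$. Let $G'$ be the skeleton of $G^\circ$ oriented as in $S^<$. This is a subgraph of $G^*$, so it entails $s$. By Lemma~\ref{lem:transfer}, $G^\circ$ entails $s$ as well.

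Lemma~\ref{lem:two} now gives $[G^\circ]\preceq[G^*]$. By~\eqref{eq:clean}, $\FDR(\Ehat,[G^*])\le\Phi_{\tau_0}(K)/K$ on $\Omega$. Lemma~\ref{lem:by} yields $\E[\FDR(\Ehat,[G^*])]\le\gamma\alpha+p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, lower bound]
We give two constructions. In both, $\widehat H$ is complete, so $p=0$ and all statements are tested. The distribution is any linear Gaussian model that is faithful to $G^*$, which exists by~\citep{SGS00}. It satisfies $m$-connected-collider faithfulness for all $m$, and its true statements are those entailed by $G^*$.

\emph{The term $1$.} This is the usual extremal example for the Benjamini--Yekutieli procedure~\citep{GR08}. Let $G^*$ be empty. For each $K\in[M]$, with probability $\alpha/(KH_M)$, choose $K$ pairs uniformly at random and give all their statements the $p$-value $K\tau_0$. All other $p$-values are $1$. Each $p$-value equals $K\tau_0$ with probability $\tau_0$, so it is valid. The output is nonempty with probability $\alpha$, and $\E[\FDR]=\alpha$. This suffices for $\Delta<10$.

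\emph{The term $\min\{\Delta,\Delta^3/n\}$.} Let $\Delta\ge10$, and put
\[q=\lfloor\Delta/10\rfloor,\qquad t=\min\{q,\lfloor n/(10q)\rfloor\}\ge1,\qquad \beta=\lfloor n/(5tq)\rfloor\ge2 .\]
A \emph{block} consists of disjoint sets $I_x,A_x,J_y,B_y$ of size $q$ and further vertices $k_{xy}$, for $x,y\in[t]$. It has all the edges
\[I_x\to k_{xy}\leftarrow J_y,\qquad I_x\to A_x\leftarrow k_{xy},\qquad J_y\to B_y\leftarrow k_{xy},\]
and each $A_x$ and each $B_y$ is an acyclically oriented clique. A block has at most $5tq$ vertices and maximum degree $4q\le\Delta$. Let $G^*$ consist of $\beta$ disjoint blocks and isolated vertices. There are at least $2(\beta-1)tq^2\ge nq/10$ edges outside any one block. Call a pair $(i,j)\in I_x\times J_y$ within a block \emph{special}. The number of special pairs is $h=\beta t^2q^2\ge ntq/10$.

A \emph{scenario} is a special pair $(i,j)\in I_x\times J_y$ together with an integer $K\in[4q,\,4q+nq/10]$. Write $k=k_{xy}$. The DAG $D$ of the scenario consists of the $4q$ edges
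\[i\to a\to k\to b\to j\qquad(a\in A_x,\ b\in B_y)\]
and of $K-4q$ fixed edges of $G^*$ from other blocks. In this scenario, set $p_s=1$ if $D$ entails $s$, and $p_s=K\tau_0$ otherwise. Let each scenario occur with probability $\tau_0$. There are at most $Mn\Delta$ scenarios, so these probabilities sum to at most $1$. With the remaining probability, all $p$-values are $1$.

To check validity, let $s=(\{u,v\},Z)$ be entailed by $G^*$ and not by $D$. Outside the chosen block, $D$ is a subgraph of $G^*$, so $u$ and $v$ lie in $\{i,k,j\}\cup A_x\cup B_y$. They are not adjacent in $G^*$, so up to symmetry $u\in\{i\}\cup A_x$ and $v\in\{j\}\cup B_y$. If $(u,v)\ne(i,j)$, then $k$ is a non-collider on the path $u,k,v$ in $G^*$, which forces $k\in Z$. But every path between $u$ and $v$ in $D$ has $k$ as a non-collider, so $D$ would entail $s$. Hence $(u,v)=(i,j)$. For each $K$, a true statement therefore receives the $p$-value $K\tau_0$ with probability at most $\tau_0$, and the $p$-values are valid.

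In a scenario, the algorithm selects the skeleton of $D$ and accepts exactly the statements entailed by $D$. Every unshielded triple is labeled as in $D$. The only assignment has outcome~\ref{o:dag}, with a DAG equivalent to $D$, so no triple becomes ambiguous and $\Ehat=[D]$.

Next we show that $\FD([D],[G^*])\ge q$. Let $[D']\preceq[D]$ and $[D']\preceq[G^*]$. The adjacencies of $D'$ are adjacencies of $D$. Suppose $D'$ retains all four adjacencies of a path $i,a,k,b,j$. The ends of each triple on this path are d-separated in $D$, and hence in $D'$, by a set containing its center. So the path has no collider in $D'$, and $D'$ does not entail $(\{i,j\},\emptyset)$. This contradicts $[D']\preceq[G^*]$, since $i$ and $j$ have no parents in $G^*$. There are $q$ edge-disjoint paths of this form, so $\Ad(D')\le K-q$.

Summing over the scenarios gives
\[
\E[\FDR]\ \ge\ h\tau_0\sum_K\frac qK\ \ge\ \alpha\cdot\frac{hq}{M}\cdot\frac{\log(1+n/40)}{H_M} .
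\]
The last factor is bounded below by a positive absolute constant, and
\[\frac{hq}M\ge\frac{tq^2}{5n}\ge\min\Big\{\frac{q^3}{5n},\frac q{100}\Big\},\qquad q\ge\frac{\Delta}{20}.\]
The better of the two constructions therefore has $\E[\FDR]\ge c\gamma\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $P_n'$ make $X_1$ and $X_n$ independent standard Gaussians, and give the other variables the same conditional law given $(X_1,X_n)$ as under $P_n$. List the variables in the order $1,n,2,n-1,3,\dots$. By the Markov property of the chain, each variable from the third on depends on its predecessors only through the previous two. So $P_n'$ is a linear Gaussian model whose DAG $G'$ has degree at most $4$, and in which $1$ and $n$ have no parents.

A DAG that is $\preceq$ the chain and keeps all $n-1$ adjacencies has no collider, so it d-connects $1$ and $n$ given $\emptyset$. With respect to $G'$, the chain therefore has $\FD\ge1$ and $\FDR\ge1/(n-1)$. In cases (b) and (c), the procedure thus returns the chain with probability at most $1/4$ under $P_n'$. In case (a), the statement $s=(\{1,n\},\emptyset)$ is always tested. By~\ref{o:dag}, the output can be the CPDAG of the chain only if $s$ is not accepted, which requires $p_s\le\alpha$. Under $P_n'$ this again has probability at most $1/4$.

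In all three cases, the laws of $N$ samples from $P_n$ and from $P_n'$ are at total variation distance at least $1/2$. On the other hand,
\[\mathrm{KL}(P_n\,\|\,P_n')=-\tfrac12\log\big(1-4^{-(n-1)}\big)\le4^{-(n-1)} .\]
Pinsker's inequality gives $\frac14\le\frac N2\,4^{-(n-1)}$, as claimed.
\end{proof}

\end{document}
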